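# A Sharp Scaling Law for Polynomial Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the degree $k$ of an unregularized polynomial support vector machine (SVM) on $\mathbb R^d$ can be scaled with the cardinality $n$ of its information. A count of VC dimension suggests $k=o(n^{1/d})$. We show that the correct scale is logarithmic. For two Gaussian classes with a common covariance, the hinge risk of the SVM has a sharp threshold at $k=\ln n$. If $k\sim\alpha\ln n$, the risk converges to the optimum for $0<\alpha<1$, and for $\alpha>1$ it equals $n^{\psi(\alpha)+o(1)}$, where $\psi(\alpha)=\frac12(\alpha\operatorname{arccosh}\alpha-\sqrt{\alpha^2-1})$. The lower bound also holds for unequal covariances, and implies that the information complexity of the scaled family is exponential in $1/\epsilon$. For positive continuous densities on a ball, a scaling which meets the VC condition is consistent for all of them if and only if $k=O(\ln n)$.

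## 1. Introduction

This paper concerns the relation between information and algorithmic complexity in statistical learning theory (Vapnik, 1998). Kon (2012) grades SVM algorithms by degree, the $k$th algorithm minimizing empirical hinge risk over the space $P_k$ of polynomials of degree at most $k$ on $\mathbb R^d$. He asks how $k$ should grow with the number $n$ of examples, and proposes that the VC dimension of $P_k$ grow more slowly than $n$, for instance $k=o(n^{1/d})$. His two model cases are distributions on a ball and pairs of Gaussian classes.

The error bound behind this proposal (Kon, 2012, Theorem 6.1) contains a ratio of moments $\tau_k$, whose growth in $k$ is not estimated. One might hope that a better analysis would remove it. We show that this is impossible in both model cases, and we find the scaling which the algorithm actually permits.

### 1.1 Scaling of degree with information

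Let $R(g)=E(1-yg(x))_+$ be the hinge risk and $R_0$ its minimum over all functions. Let $\widehat g$ be any minimizer of empirical risk in $P_k$.

**The Gaussian case:** Suppose the classes are Gaussian, with different means and a common covariance, and let $k/\ln n\to\alpha>0$. It follows from Theorem 5.2 that, in probability,

$$R(\widehat g)\to R_0\quad(\alpha<1),\qquad\qquad \frac{\ln R(\widehat g)}{\ln n}\to\psi(\alpha)\quad(\alpha>1),$$

where

$$\psi(\alpha)=\tfrac12\left(\alpha\operatorname{arccosh}\alpha-\sqrt{\alpha^2-1}\right).\tag{1.1}$$

Neither the threshold nor the exponent depends on the dimension, the means, the covariance or the class probabilities. At $k\sim2\ln n$, for example, the SVM has only $O(\ln^dn)$ parameters, yet its risk is $n^{0.4509\ldots+o(1)}$.

The lower bound holds for arbitrary covariances, provided the optimal classifier is not constant. Divergence continues up to degree $n^{2/d-\eta}$, where the number of parameters is nearly $n^2$. No choice of degree in this range, even one made with knowledge of the data and the distribution, gives error below $c/\ln n$ (Corollary 5.4).

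**Compact support:** Consider scalings with $k\to\infty$ and $k^d\ln n=o(n)$. Such a scaling is consistent for all positive continuous densities on the ball exactly when $k=O(\ln n)$ (Theorem 6.1). The counterexamples have $C^\infty$ densities and a linear optimal classifier.

**Scope:** Our results concern the algorithm and the error analyzed by Kon, namely the unregularized minimizer and its hinge risk. They do not bound the misclassification rate from below. That rate can be studied by truncating $\widehat g$ to $[-1,1]$ (Chen, et al., 2004), and Zhou and Jetter (2006) give upper bounds on it for regularized polynomial kernels. For unequal covariances we place the threshold between $c\ln n$ and $\ln n$, but do not determine its constant.

### 1.2 Related analyses

The closest earlier result we know is that of Glasserman and Yu (2004). They find a sharp logarithmic threshold for the degree in a linear Monte Carlo estimator of Hermite coefficients in one variable. Their error is a worst case mean square error, which can be computed from fourth moments. For least squares, sufficient sample sizes are given by Cohen, Davenport and Leviatan (2013) and, in the Gaussian case, by Hampton and Doostan (2015). Tang and Zhou (2014) observe Gaussian instability numerically, and Xu and Zhang (2024) give sampling rates necessary for stability on an interval.

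A lower bound on a condition number shows that *some* data are amplified. Here the distribution is fixed and the algorithm is nonlinear, and we must show that the polynomial it selects is large, with high probability. The main step is Theorem 4.2, which says roughly that an SVM must use, near the decision boundary, the highest frequency which polynomials of its degree can reproduce on the sample. Potential theory then forces it to grow at the maximal rate beyond the sample. A classical analogue is the maximal growth, along subsequences, of best uniform approximants to a non-analytic function (Blatt and Saff, 1986). The potential theory we use is standard (Mhaskar and Saff, 1985; Saff and Totik, 1997).

## 2. Notation and definitions

### 2.1 Risk and error

Let $\rho$ be a probability distribution on $\mathbb R^d\times\{\pm1\}$ with finite moments, given by bounded densities, $\rho(B\times\{\pm1\})=\int_Bf_\pm$. Put

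$$m=\min(f_+,f_-),\qquad w=f_+-f_-.$$

The risk $R(g)=\int[f_+(1-g)_++f_-(1+g)_+]$ is minimized by $g_0=\operatorname{sgn}w$, and $R_0=R(g_0)\le1$. Inspection of the integrand gives

$$R(g)\ge\int|g|\,m,\qquad R(g)-R_0\ge\int\min(m,|w|)\,|g-g_0|.\tag{2.1}$$

**Information and algorithm:** The information is an iid sample $\{(x_i,y_i)\}_{i=1}^n$ from $\rho$, with empirical distribution $\widehat\rho$ and empirical risk $\widehat R(g)=\frac1n\sum_i(1-y_ig(x_i))_+$. An *SVM of degree $k$* is any minimizer $\widehat g$ of $\widehat R$ on $P_k$. One exists, since the problem is a linear program, and $\widehat R(\widehat g)\le\widehat R(0)=1$.

**Error:** The error $R(\widehat g)-R_0$ is the sum of an information error and an algorithmic error,

$$e_{\rm inf}(\widehat g)=R(\widehat g)-\inf_{P_k}R,\qquad e_{\rm alg}(k)=\inf_{P_k}R-R_0.$$

The letters $c,C$ denote positive constants which may change from line to line. They may depend on $\rho$ and on parameters already fixed, but not on $n$, $k$ or the polynomial considered. *With high probability* means with probability tending to 1 as $n\to\infty$.

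### 2.2 Regular samples

**Lemma 2.1:** *Let $t_n/\ln n\to\infty$ and $0<\delta<1$. With high probability,*
$$|\widehat\rho(Q\times\{y\})-\rho(Q\times\{y\})|\le\delta\,\rho(Q\times\{y\})$$
*for all dyadic cubes $Q$ of side at most 1 and labels $y$ with $\rho(Q\times\{y\})\ge t_n/n$.*

**Proof:** There are at most $n$ such pairs for each side length, and $O(\ln n)$ side lengths occur. By Chernoff's bound each pair fails with probability at most $2e^{-\delta^2t_n/3}$. □

**Definition 2.2:** A sample is *$(\delta,h)$-regular* on a closed ball $U$ if
$$|h^{-d}\widehat\rho(Q\times\{y\})-f_y(x)|\le\delta$$
for every dyadic cube $Q\subset U$ of side $h$, every $x\in Q$ and both labels $y$. Here $h$ is always a power of 2.

Suppose $f_\pm$ are continuous and positive on $U$, and $\delta$ is fixed. By Lemma 2.1 the sample is regular with high probability whenever $h\to0$ and $nh^d/\ln n\to\infty$.

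## 3. Polynomials under a Gaussian weight

### 3.1 Growth estimates

Write $\zeta\in\mathbb C$ as $\zeta=(z+z^{-1})/2$ with $|z|\ge1$. For $b\ge0$ define

$$V_{k,b}(\zeta)=k\ln|z|+\frac b2\left(1+\operatorname{Re}z^{-2}\right).$$

This function is continuous, is harmonic off $[-1,1]$, and equals $b\tau^2$ at $\tau\in[-1,1]$. For real $t$ and $s\ge0$,

$$V_{k,b}(it)\le(k+b)|t|,\qquad V_{k,b}(\zeta)\le b+2k|\zeta|,\tag{3.1}$$

$$V_{k,b}(\pm\cosh s)-b\cosh^2s=ks-\frac b2\sinh2s.\tag{3.2}$$

For $b>0$ let $\Psi(k,b)$ be the maximum of (3.2) over $s\ge0$. It is zero if $k\le b$. Otherwise it is attained at $s_*=\frac12\operatorname{arccosh}(k/b)$, and

$$\Psi(k,b)=b\,\psi(k/b)=k\left(s_*-\tfrac12\tanh2s_*\right),\qquad-b\,\partial_b\Psi=\tfrac k2\tanh2s_*.$$

Thus $\Psi$ is non-increasing in $b$, and

$$|\Psi(k,b)-\Psi(k,b')|\le\frac k2\left|\ln\frac b{b'}\right|,\qquad\Psi(k,b)\ge c_\eta k(1+s_*)\ \text{ if }k\ge(1+\eta)b.\tag{3.3}$$

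The first part of the next lemma is the weighted Bernstein–Walsh inequality. The second says that a polynomial which falls short of maximal growth on the real axis also falls short of maximal frequency at the origin.

**Lemma 3.1:** *Let $p$ be a polynomial of degree at most $k$ with $|p(\tau)|\le e^{b\tau^2}$ on $[-1,1]$.*

*(i) We have $\ln|p|\le V_{k,b}$ on $\mathbb C$.*

*(ii) For each $\eta\in(0,1)$ there is $\eta'\in(0,1)$, depending only on $\eta$, with the following property. If $k\ge(1+\eta)b>0$ and*
$$|p(\tau)|\le\exp\left(b\tau^2+(1-\eta)\Psi(k,b)\right)\qquad\left(1\le\tau\le\sqrt{k/b}\right),$$
*then $|p(it)|\le\exp((1-\eta')(k+b)|t|)$ for $-1\le t\le1$.*

**Proof:** As a function of $\sigma=1/z$, the difference $u=\ln|p|-V_{k,b}$ is subharmonic in the punctured unit disc and bounded above near 0. It therefore extends subharmonically to the disc. Since $u\le0$ on the circle, (i) follows.

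In (ii) all constants depend only on $\eta$. Put $l=\frac\eta4\operatorname{arccosh}(1+\eta)$ and $I=[s_*-l,s_*]$. Every $s\in I$ satisfies $s\ge(1-\eta/2)s_*\ge l$ and $\cosh s\le\sqrt{k/b}$. The function (3.2) is concave and vanishes at 0, so it is at least $(1-\eta/2)\Psi$ on $I$. Hence $u\le-\eta\Psi/2$ on the segment $J=\{e^{-s}:s\in I\}$.

Consider the Green potential
$$H(\sigma)=\frac1l\int_I\ln\left|\frac{1-e^{-s}\sigma}{\sigma-e^{-s}}\right|ds.$$
It is continuous on the closed disc, harmonic off $J$, and zero on the circle. On $J$ we have $H\le s_*+C$, because $|e^{-s}-e^{-s'}|\ge e^{-s_*}|s-s'|$ for $s,s'\in I$. Since $-\ln r\ge(1-r^2)/2$, the integrand is everywhere at least
$$\frac{(1-|\sigma|^2)(1-e^{-2s})}{2|1-e^{-s}\sigma|^2}\ge c(1-|\sigma|).$$
The maximum principle and (3.3) now give
$$u\le-\frac{\eta\Psi}{2(s_*+C)}H\le-ck(1-|\sigma|).$$
At $\zeta=it$ with $|t|\le1$ we have $1-|\sigma|\ge|t|/2$. The conclusion follows from (3.1) and $k\ge(k+b)/2$. □

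### 3.2 Approximation of plane waves

We next show that all frequencies below $k+b$ can be reproduced. It will be important that the error has a polynomial majorant on the whole line.

**Lemma 3.2:** *For each $\eta\in(0,1)$ there are $c>0$ and $k_0$ with the following property. If $k\ge k_0$, $0\le b\le k$ and $0\le\omega\le(1-\eta)(k+b)$, there are a complex polynomial $q$ and a real polynomial $q^*$, of degrees at most $k-2$, such that*
$$|e^{i\omega\tau}-q(\tau)|\le q^*(\tau)\quad(\tau\in\mathbb R),\qquad q^*(\tau)\le e^{b\tau^2-ck}\quad(|\tau|\le1).$$

**Proof:** Round $b/k$ down to a multiple $\beta$ of $\eta/2$. Then $\omega\le(1-\eta/2)(1+\beta)k$. There are finitely many possible $\beta\in[0,1]$, so we may fix one.

Let $\mu$ be the image under $\theta\mapsto\cos\theta$ of the probability measure $\pi^{-1}(1-\beta\cos2\theta)\,d\theta$ on $[0,\pi]$. From the expansion
$$\ln|\zeta-\cos\theta|=\ln|z/2|-2\sum_{l\ge1}l^{-1}\operatorname{Re}(z^{-l})\cos l\theta$$
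we obtain $\int\ln|\zeta-\tau|\,d\mu(\tau)=\ln|z/2|+\frac\beta2\operatorname{Re}z^{-2}$. Let $j=\lfloor k/2\rfloor-1$, let $\tau_1,\dots,\tau_j$ be equally spaced quantiles of $\mu$, and put
$$\Pi(\zeta)=2^ke^{\beta k/2}\prod_{l=1}^j(\zeta-\tau_l)^2.$$
Then $k^{-1}\ln|\Pi|\to V_{1,\beta}$ locally uniformly off $[-1,1]$. Since $\Pi(\tau)\le|\Pi(\tau+i\varepsilon)|$ for real $\tau$ and every $\varepsilon>0$, and $V_{1,\beta}$ is continuous,
$$0\le\Pi(\tau)\le e^{\beta k\tau^2+o(k)}\quad\text{uniformly on }[-1,1].\tag{3.4}$$

On the ellipse $\Gamma_s=\{|z|=e^s\}$,
$$\frac1k\ln\left|\frac{e^{i\omega\zeta}}{\Pi(\zeta)}\right|\le\left(1-\frac\eta2\right)(1+\beta)\sinh s-s-\frac\beta2(1-e^{-2s})+o(1).$$
The main term is $-\frac\eta2(1+\beta)s+O(s^2)$. Fix $s>0$ so that it is negative at both $s$ and $2s$.

Let $q$ be the Hermite interpolant of $e^{i\omega\zeta}$ at the zeros of $\Pi$. Given real $\tau$, let $\Gamma$ be whichever of $\Gamma_s,\Gamma_{2s}$ is farther from $\tau$; this distance is bounded below. If $\tau$ is not a node, the residue theorem gives
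$$\frac{e^{i\omega\tau}-q(\tau)}{\Pi(\tau)}=\frac1{2\pi i}\int_\Gamma\frac{e^{i\omega\zeta}\,d\zeta}{\Pi(\zeta)(\zeta-\tau)}+\mathbf 1_{\{\tau\text{ outside }\Gamma\}}\frac{e^{i\omega\tau}}{\Pi(\tau)}.$$
The integral is exponentially small in $k$. So is the last term, since outside $\Gamma$ we have $\Pi(\tau)\ge\min_\pm\Pi(\pm\cosh s)\ge e^{ks/2}$. By (3.4) we may take $q^*=e^{-2ck}\Pi$ with $c$ small. □

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. We say that a real function $F$ has *band $\Omega$ and mass $A$* if $F(x)=\int e^{i\xi\cdot x}d\nu(\xi)$, where $\nu$ is a complex measure on $\{\|\xi\|_*\le\Omega\}$ of total variation at most $A$.

**Corollary 3.3:** *Let $\eta,c,k,b$ be as in Lemma 3.2. If $F$ has band $\Omega$ and mass $A$, and $0<a\Omega\le(1-\eta)(k+b)$, there are $p,M\in P_{k-2}$ with*
$$|F-p|\le M\ \text{ on }\mathbb R^d,\qquad M(x)\le A\exp\left(b\|x\|^2/a^2-ck\right)\ \text{ for }\|x\|\le a.$$

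**Proof:** Take $\omega=a\Omega$, $p(x)=\operatorname{Re}\int q(\xi\cdot x/\omega)\,d\nu$ and $M(x)=\int q^*(\xi\cdot x/\omega)\,d|\nu|$. □

## 4. SVM: Properties of empirical minimizers

### 4.1 Preliminaries

We will improve a given classifier by moving it toward $g_0$ on a small ball. For this we need a ball on which it is not already extremely close to $g_0$. The following lemma supplies one. It is a local form of the convergence of the logarithmic integral for functions of exponential type (Koosis, 1988).

**Lemma 4.1:** *Given $L,\theta>0$ and $0<r_2\le r_0/2$, there is $r_1\in(0,r_2)$ with the following property. If $u$ is subharmonic near the disc $|\zeta|\le r_0$, satisfies $u\le L|\operatorname{Im}\zeta|$ on it, and $u(0)>-r_1/2$, then $u(t)>-\theta t$ for some $t\in[r_1,r_2]$.*

**Proof:** Define $r_1$ by $\theta\ln(r_2/r_1)=4\pi(L+\theta+1)$, and suppose $u(t)\le-\theta t$ on $[r_1,r_2]$. The Poisson integral
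$$H(\zeta)=\frac1\pi\int_{r_1}^{r_2}\frac{t\,|\operatorname{Im}\zeta|}{|\zeta-t|^2}\,dt$$
is at most $|\operatorname{Im}\zeta|$ on $|\zeta|=r_0$. The maximum principle in each half disc therefore gives $u+\theta H\le(L+\theta)|\operatorname{Im}\zeta|$.

On $|\zeta|=r_1$ we have $|\zeta-t|\le2t$, so $H\ge\frac1{4\pi}\ln(r_2/r_1)|\operatorname{Im}\zeta|$, and hence $u\le-|\operatorname{Im}\zeta|$. Averaging over this circle gives $u(0)\le-2r_1/\pi$, a contradiction. □

### 4.2 Directions of descent

**Theorem 4.2:** *Suppose $f_\pm$ are positive and $C^1$ on $U=\{|x|\le r_0\}$, where $r_0\le1$, and that $w(0)=0$ and $\nabla w(0)\ne0$. Fix a norm and numbers $\eta,\kappa\in(0,1)$. There are $\delta>0$ and $\Omega_0$, depending only on these data, with the following property.*

*Let $\Omega\ge\Omega_0$, let the sample be $(\delta,h)$-regular on $U$ for some $h\le\delta/\Omega$, and let $g$ be a real polynomial with*
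$$|g(x+iv)|\le\exp\left(\delta\Omega+(1-\eta)\Omega\|v\|\right)\qquad(x,v\in U).\tag{4.1}$$
*Then there is a function $F$ of band $\Omega$ and mass $e^{\kappa\Omega}$ such that*
$$\widehat R(g-F)\le\widehat R(g)-e^{-\kappa\Omega}.$$

**Proof:** Exchanging the labels and replacing $g$ by $-g$ if necessary, assume $g(0)\le0$. Put $P=g-1$. Then $|P(0)|\ge1$, and $P/2$ satisfies (4.1). Let $v_0=\nabla w(0)/|\nabla w(0)|$, and let $B_t$ be the Euclidean ball with center $tv_0$ and radius $t/2$. Fix $r_2\le r_0/2$ so that $w\ge ct$ on $B_t$ for all $t\le r_2$.

*Localization.* For every $N\ge1$ there is a smooth $\chi$ supported in $B_t$, with $0\le\chi\le1$, $\chi(tv_0)=1$, and
$$|\partial_v^j\chi|\le(C_0N/t)^j\qquad(j\le N,\ \|v\|=1),$$
where $C_0$ depends only on the norm. Indeed, convolve the indicator of the concentric ball of radius $t/4$ with $N$ copies of a fixed mollifier scaled to radius $t/(5N)$, and put each derivative on a different factor (cf. Hörmander, 1983, §1.4).

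Take $N=\lfloor\sigma t\Omega\rfloor$. Here $\sigma>0$ is fixed so that $C_0\sigma\le\eta/2$, and so that $\|v\|\le\sigma/(1-\eta)$ implies $|v|\le r_0/4$. Cauchy's estimate on a circle of radius $j/((1-\eta)\Omega)$ gives, on $B_t$,
$$|\partial_v^jP|\le CNe^{\delta\Omega}((1-\eta)\Omega)^j\qquad(j\le N,\ \|v\|=1).$$
By Leibniz's rule the function $\Phi=\chi P$ satisfies $|\partial_v^N\Phi|\le CNe^{\delta\Omega}((1-\eta/2)\Omega)^N$. Choosing $v$ with $\xi\cdot v=\|\xi\|_*$, we see that the Fourier transform of $\Phi$ at $\xi$ has modulus at most
$$CNe^{\delta\Omega}\left((1-\eta/2)\Omega/\|\xi\|_*\right)^N.$$
Let $F$ be the part of the Fourier integral of $\Phi$ over $\|\xi\|_*\le\Omega$. It has band $\Omega$ and mass $C\Omega^de^{\delta\Omega}$, and for $N>d$,
$$\sup|\Phi-F|\le C\Omega^{d+1}\exp(\delta\Omega-\eta\sigma t\Omega/2).$$

*Choice of the ball.* Put $\theta=\min(\eta\sigma,\kappa)/8$. Take $r_1$ from Lemma 4.1 with $L=\|v_0\|$, and require $\delta\le\theta r_1/4$. For large $\Omega$ the lemma applies to $u(\zeta)=\Omega^{-1}\ln|P(\zeta v_0)/2|-\delta$ and yields a point $t\in[r_1,r_2]$. With this $t$, and for large $\Omega$,
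$$|\Phi(tv_0)|\ge e^{-\theta t\Omega},\qquad\sup|\Phi-F|\le\varrho:=e^{-3\theta t\Omega},$$
and $F$ has mass $e^{\kappa\Omega}$.

*Oscillation.* Let $J$ be a real Schwartz function whose Fourier transform is 1 on $\|\xi\|_*\le1$, and let $J_\Omega(x)=\Omega^dJ(\Omega x)$. Since $F=F*J_\Omega$, we have $|\Phi-\Phi*J_\Omega|\le C\varrho$. Write $S=\int|\Phi|$. Then $|\Phi(tv_0)|\le C\Omega^dS+C\varrho$, so for large $\Omega$,
$$S\ge e^{-2\theta t\Omega}.\tag{4.2}$$
Let $Q$ range over the dyadic cubes of side $h$ in $U$; these cover $B_t$. Since $h\Omega\le\delta\le1$, we have $\sum_Qh^d\operatorname{osc}_QJ_\Omega(\cdot-x)\le Ch\Omega$ for every $x$. Therefore
$$\sum_Qh^d\operatorname{osc}_Q\Phi\le C\delta S+C\varrho.\tag{4.3}$$

*Change of risk.* Let $\Phi^+,\Phi^-\ge0$ be the positive and negative parts of $\Phi$, and note that $g-\Phi=1+(1-\chi)P$. On passing from $g$ to $g-\Phi$, the loss of a positive example changes by $-\Phi^-$, and that of a negative example by at most $\Phi^--\Phi^+$. Summing cube by cube, and using regularity and (4.3), we get
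$$\widehat R(g-\Phi)-\widehat R(g)\le-\int\left(w\,\Phi^-+f_-\Phi^+\right)+C\delta S+C\varrho\le-(cr_1-C\delta)S+C\varrho.$$
The constants here do not depend on $\delta$, which we now fix so that also $C\delta\le cr_1/2$. Replacing $\Phi$ by $F$ changes $\widehat R$ by at most $\varrho$. By (4.2), $\varrho\le e^{-\theta r_1\Omega}S$ and $S\ge e^{-\kappa\Omega/4}$. The theorem follows for large $\Omega$. □

### 4.3 A sufficient condition for convergence

For upper bounds we use a standard envelope argument. Assume $\int m>0$, and let
$$G_K(x)=\sup\left\{|g(x)|:g\in P_K,\ \textstyle\int|g|\,m\le1\right\}.$$

**Lemma 4.3:** *For a measurable set $D\subset\mathbb R^d$ put*
$$\Delta=\dim P_K\cdot\left[\sqrt{E(G_K^2\mathbf 1_D)/n}+E(G_K\mathbf 1_{D^c})\right].$$
*For $0<t<1$, with probability at least $1-16\Delta/t$, every SVM of degree $k\le K$ has $e_{\rm inf}(\widehat g)\le t$.*

**Proof:** Let $Z$ be the supremum of $|\widehat R-R|$ over $\mathcal G=\{g\in P_K:\int|g|m\le2\}$. Symmetrization and contraction (Ledoux and Talagrand, 1991) give $EZ\le4E\sup_{\mathcal G}|\frac1n\sum_i\sigma_ig(x_i)|$, with independent random signs $\sigma_i$. Expand $g$ in an Auerbach basis for the norm $\int|g|m$. The coefficients are at most 2 in modulus and the basis functions are bounded by $G_K$. Splitting each basis function over $D$ and $D^c$ gives $EZ\le8\Delta$.

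Suppose $Z\le t/2$. By (2.1), $\mathcal G$ contains every $g\in P_K$ with $R(g)\le2$. If $R(\widehat g)>2$, some $g$ on the segment from 0 to $\widehat g$ has $R(g)=2$ and, by convexity, $\widehat R(g)\le1$. This is impossible. Thus $\widehat g\in\mathcal G$, and $R(\widehat g)\le R(g)+2Z$ for every $g\in P_k$ with $R(g)\le1$. □

## 5. Scaled families: The Gaussian case

In this section $f_\pm$ are positive multiples of Gaussian densities with non-singular covariances $\Sigma_\pm$, and $w$ takes both signs. The function $\ell=\ln(f_+/f_-)$ lies in $P_2$, so it has a simple zero on any segment joining points where it has opposite signs. After a translation we may assume $w(0)=0$ and $\nabla w(0)\ne0$. We let $U$ be the Euclidean unit ball, and put

$$\lambda=\ln n,\qquad\|x\|^2=\max_\pm\tfrac12x^T\Sigma_\pm^{-1}x.$$

Then

$$\ln m(x)=-\|x\|^2+O(1+|x|).\tag{5.1}$$

If $\Sigma_+=\Sigma_-$, the same estimate holds for $f_\pm$.

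### 5.1 Pointwise bounds

**Lemma 5.1:** *Fix $\varepsilon\in(0,1)$.*

*(i) For $k\ge1$, $g\in P_k$ and $\|x\|\le2\sqrt k$,*
$$|g(x)|\le Ck^{3d}e^{(1+\varepsilon)\|x\|^2}\int|g|\,m.$$

*(ii) With high probability, for all $\lambda\le k\le n^{\varepsilon^2/(4d)}$ and all $g\in P_k$ with $\widehat R(g)\le1$,*
$$|g(x)|\le Ck^{3d}e^{(1+\varepsilon)\|x\|^2}\qquad\left(\|x\|^2\le(1-\varepsilon)\lambda\right).$$

**Proof:** Let $D$ be the ball in question; its radius lies between 1 and $2\sqrt k$. Let $x_*$ maximize $|g(x)|e^{-(1+\varepsilon)\|x\|^2}$ on $D$, and put $D_s=x_*+s(D-x_*)$. On $D_{1/k}$ the function $\|x\|^2$ is within 16 of $\|x_*\|^2$, so $|g|\le C|g(x_*)|$ there.

Apply Markov's polynomial inequality on segments from $x_*$. It shows that on $D_{c/k^3}$ the polynomial $g$ has the sign of $g(x_*)$ and at least half its modulus. This set contains a dyadic cube $Q$ of side between $c'k^{-3}$ and 1, and by (5.1),
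$$\int_Qm\ge ck^{-3d}e^{-(1+\varepsilon)\|x_*\|^2}.$$
This proves (i).

In (ii) the right side exceeds $\lambda^2/n$. By Lemma 2.1 we may assume $\widehat\rho(Q\times\{y\})\ge\frac12\int_Qm$ for both labels. Examples in $Q$ whose label is opposite to the sign of $g(x_*)$ have loss at least $|g(x_*)|/2$, and (ii) follows. □

Let $k$ be large, $g\in P_k$, $x\in U$ and $\|v\|=1$. By (i), Lemma 3.1(i) applies with $b=2k$ to a multiple of $\tau\mapsto g(x+\sqrt k\,\tau v)$. By (3.1), for real $t$ and complex $\zeta$,

$$|g(x+itv)|\le Ck^{3d}e^{3\sqrt k|t|}\int|g|m,\qquad|g(x+\zeta v)|\le Ck^{3d}e^{2k+2\sqrt k|\zeta|}\int|g|m.\tag{5.2}$$

### 5.2 Error estimates

We now have our main result.

**Theorem 5.2:** *There is $\alpha_0>0$, depending on $\rho$ and equal to 1 if $\Sigma_+=\Sigma_-$, with the following property. For each $\eta\in(0,\frac12)$ there is $\gamma>0$ such that, with high probability, the following hold simultaneously for all $k$ and every SVM $\widehat g$ of degree $k$.*

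*(a) If $k\le(1-\eta)\alpha_0\ln n$, then $e_{\rm inf}(\widehat g)\le n^{-\gamma}$.*

*(b) If $(1+\eta)\ln n\le k\le n^\gamma$, then*
$$R(\widehat g)\ge n^{(1-\eta)\psi(k/\ln n)}.$$
*If in addition $\Sigma_+=\Sigma_-$, then $R(\widehat g)\le n^{(1+\eta)\psi(k/\ln n)}$.*

*(c) If $n^\gamma\le k\le n^{2/d-\eta}$, then $R(\widehat g)\ge e^{\sqrt k}$.*

**Proof:** In each part $\varepsilon>0$ is a sufficiently small constant. Part (c) is proved for every $\gamma>0$, so we may decrease $\gamma$ as needed in the other parts.

*Part (a).* By (5.2), $EG_K^2\le e^{C_1K}$ for large $K$. Lemma 4.3 with $D=\mathbb R^d$ gives the assertion with $\alpha_0=1/(2C_1)$.

Now let $\Sigma_+=\Sigma_-$. Put $K=\lfloor(1-\eta)\lambda\rfloor$, $a^2=(1-\eta/2)\lambda$ and $b=(1+\varepsilon)a^2$. By Lemma 5.1(i), $G_K(x)\le CK^{3d}e^{(1+\varepsilon)\|x\|^2}$ for $\|x\|\le a$. Apply Lemma 3.1(i) on lines through 0. Since $b-K\ge\eta\lambda/2$, (3.2) gives
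$$G_K(x)\le CK^{3d}\exp\left((1+\varepsilon)\|x\|^2-\tfrac14\eta\lambda\sinh2s\right)\qquad(\|x\|=a\cosh s).$$
Let $D=\{\|x\|^2\le(1-\eta/4)\lambda\}$. Off $D$ the subtracted term is at least $c_1\|x\|^2$, where $c_1$ depends only on $\eta$. Also $f_\pm\le Ce^{-(1-\varepsilon)\|x\|^2}$. For $\varepsilon<\min(c_1/4,\eta/24)$ and large $n$ it follows that
$$E(G_K\mathbf 1_{D^c})\le n^{-c},\qquad E(G_K^2\mathbf 1_D)\le\lambda^Cn^{(1+3\varepsilon)(1-\eta/4)}\le n^{1-\eta/9}.$$
Lemma 4.3 again applies.

*Part (b), upper bound.* Put $a^2=(1-\varepsilon)\lambda$ and $b=(1-2\varepsilon)a^2$. By Lemma 5.1(ii), $|\widehat g(x)|\le Ck^{3d}n^{3\varepsilon}e^{(1-2\varepsilon)\|x\|^2}$ for $\|x\|\le a$. By Lemma 3.1(i) and (3.2), the same bound multiplied by $e^{\Psi(k,b)}$ holds on all of $\mathbb R^d$. Integrating it against $f_\pm$ and using (3.3), we obtain
$$\ln R(\widehat g)\le\Psi(k,\lambda)+C_2\varepsilon k+C\ln k,$$
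where $C_2$ is absolute. Since $\Psi(k,\lambda)=\lambda\psi(k/\lambda)\ge c_\eta k$, this is at most $(1+\eta)\Psi(k,\lambda)$ for small $\varepsilon$ and large $n$.

*Part (b), lower bound.* Take $\eta'$ from Lemma 3.1(ii), and let $\eta_1=\eta'/4$. Put
$$a^2=(1-2\varepsilon)\lambda,\qquad b=(1+2\varepsilon)a^2\le\lambda,\qquad a_1^2=(1+\varepsilon)\lambda,$$
with $\varepsilon\le\eta$ so small that $(1-\eta')/a\le(1-\eta_1)^2/a_1$.

We first record a property of the sample. Call $(x,y)$ *doubtful* if $y\ell(x)<1$. At such a point $f_y(x)\le3m(x)$. By (5.1), the probability that an example is doubtful and has $\|x\|>a_1$ is at most $n^{-1-\varepsilon+o(1)}$. The $\rho$-integral of $(1+|\ell(x)|)e^{\|x\|^2}$ over the remaining doubtful points is at most $e^{C\sqrt\lambda}$. Hence with high probability all doubtful examples satisfy $\|x_i\|\le a_1$, and
$$\frac1n\sum_{i\text{ doubtful}}(1+|\ell(x_i)|)\,e^{\|x_i\|^2}\le\exp(\lambda^{2/3}).\tag{5.3}$$
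We also assume Lemma 5.1(ii) holds, and that the sample is regular on $U$ with $h$ of order $(\lambda^2/n)^{1/d}$. None of these events depends on $k$.

Suppose that $\ln R(\widehat g)\le(1-\eta)\Psi(k,\lambda)$, which is at most $(1-\eta)\Psi(k,b)$. For $x\in U$ and $\|v\|=1$ we have $(1+\varepsilon)\|x+tv\|^2\le(1+2\varepsilon)t^2+C$. The polynomial
$$\tau\mapsto\widehat g(x+a\tau v)/(Ck^{3d})$$
therefore satisfies the hypotheses of Lemma 3.1(ii). The bound on $[-1,1]$ comes from Lemma 5.1(ii), and the bound on $[1,\sqrt{k/b}]$ from Lemma 5.1(i) and (2.1). Thus for $|t|\le a$,
$$|\widehat g(x+itv)|\le Ck^{3d}e^{(1-\eta')(k+b)|t|/a}\le Ck^{3d}e^{(1-\eta_1)\Omega|t|},\qquad\Omega:=(1-\eta_1)\frac{k+a_1^2}{a_1}.$$
Here $\sqrt k\le\Omega\le2k/\sqrt\lambda$. In particular $\ln k=o(\Omega)$ and $h\Omega\to0$. Theorem 4.2 gives a function $F$ of band $\Omega$ and mass $e^\Omega$ with $\widehat R(\widehat g-F)\le\widehat R(\widehat g)-e^{-\Omega}$.

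Apply Corollary 3.3 with $\eta_1$, $a_1$ and $a_1^2\le k$ in place of $\eta$, $a$ and $b$. We obtain $p,M\in P_{k-2}$ with $|F-p|\le M$ everywhere and $M(x)\le e^{\Omega+\|x\|^2-ck}$ for $\|x\|\le a_1$. Define
$$g'=\widehat g-p+\ell M\in P_k.$$
At an example which is not doubtful, $yg'\ge y(\widehat g-F)$, so the loss of $g'$ is at most that of $\widehat g-F$. At a doubtful example it is larger by at most $(1+|\ell|)M$. By (5.3),
$$\widehat R(g')-\widehat R(\widehat g)\le-e^{-\Omega}+\exp(\Omega+\lambda^{2/3}-ck).$$
This is negative for large $n$, since $\Omega+\lambda^{2/3}=o(k)$ uniformly in our range. This contradicts the minimality of $\widehat g$.

*Part (c).* With high probability the sample is regular as above and lies in $\|x\|\le\lambda$. Suppose $R(\widehat g)\le e^{\sqrt k}$, and put $\Omega=\lambda\sqrt k$. By (2.1) and (5.2), condition (4.1) holds for large $n$, with $\frac12$ in place of $\eta$. Also $h\Omega\to0$, since $k\le n^{2/d-\eta}$.

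Take $F$ from Theorem 4.2. As $\lambda\Omega\le k/2$, Corollary 3.3 with $a=\lambda$ and $b=0$ gives $p\in P_k$ with $|F-p|\le e^{\Omega-ck}$ on the sample. Then
$$\widehat R(\widehat g-p)-\widehat R(\widehat g)\le-e^{-\Omega}+e^{\Omega-ck}<0,$$
again a contradiction. □

### 5.3 Complexity estimates

To pass from degree to complexity we need only the order of the algorithmic error, which follows from the classical methods of Bernstein and Jackson.

**Lemma 5.3:** *For $k\ge1$ we have $e_{\rm alg}(k)\ge c/k$. If $\Sigma_+=\Sigma_-$, then also $e_{\rm alg}(k)\le C/k$.*

**Proof:** We may assume $k$ is large. Let $g\in P_k$ have $R(g)\le1$, and let $v_0$ be the Euclidean unit vector along $\nabla\ell(0)$. Let $x$ range over a small disc about 0 in $v_0^\perp$ (a point if $d=1$). The polynomial $\ell_x(t)=\ell(x+tv_0)$ has a zero $t_0$ near 0 with slope at least $c$. Any second zero $t_1$ has $|t_1-t_0|\ge c$ and the same absolute slope.

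Put $W(t)=e^{-B(t-t_0)^2}$. Fix $B$ so large that $W(t_1)\le\frac12$, and that $\min(m,|w|)\ge c|\ell_x|W$ on each of these lines. This is possible since $|w|\ge m|\ell|$. Integration by parts gives, uniformly in $x$,
$$\int|\ell_x|We^{i\omega t}dt=-\frac2{\omega^2}\sum_j|\ell_x'(t_j)|W(t_j)e^{i\omega t_j}+O(\omega^{-3}),$$
which has modulus at least $c\omega^{-2}$ for large $\omega$. On the other hand, moving the contour to $\operatorname{Im}t=\omega/(2B)$ and using (5.2),
$$\left|\int\ell_x(t)g(x+tv_0)W(t)e^{i\omega t}dt\right|\le\exp\left(Ck+C\omega\sqrt k-\frac{\omega^2}{4B}\right)\le e^{-k}$$
if $\omega$ is a large constant times $\sqrt k$. Since $\ell g_0=|\ell|$, subtraction gives $\int|\ell_x||g-g_0|W\,dt\ge c/k$. Integration in $x$ and (2.1) prove the lower bound.

If $\Sigma_+=\Sigma_-$, then $\ell$ is linear. Let $T$ be the Jackson trigonometric polynomial of degree at most $N=\lfloor c_3k\rfloor$ for the function $\operatorname{sgn}\sin u$. Then $|T|\le1$, and $|T(u)-\operatorname{sgn}u|\le C(1+N|u|)^{-3}$ for $|u|\le\pi/2$. Put $F=T(\ell/\sqrt k)$. Under $\rho$ the variable $\ell$ has a bounded density and Gaussian tails, and $|w|\le|\ell|(f_++f_-)$. Hence
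$$R(F)-R_0=\int|w||F-g_0|\le C/k.$$
For small $c_3$, Corollary 3.3 applies with $a^2=2k$, $b=k$ and mass $2N+1$. Its bound $M\le(2N+1)e^{\|x\|^2/2-ck}$ extends to $\mathbb R^d$ by Lemma 3.1(i), because $\Psi(k,k)=0$. Thus $R(p)\le R(F)+Cke^{-ck}$. □

Fix $0<\eta<\min(\frac12,\frac1d)$. Define $\operatorname{comp}(\epsilon)$ to be the least $n$ for which, with probability at least $\frac12$, some SVM of some degree $k\le n^{2/d-\eta}$ has error at most $\epsilon$. This allows the degree and the minimizer to be chosen in the most favorable way.

**Corollary 5.4:** *With high probability every SVM of degree $k\le n^{2/d-\eta}$ satisfies $R(\widehat g)-R_0\ge c/\ln n$. Hence $\operatorname{comp}(\epsilon)\ge e^{c/\epsilon}$ for small $\epsilon$. If $\Sigma_+=\Sigma_-$, then $\ln\operatorname{comp}(\epsilon)=\Theta(1/\epsilon)$.*

**Proof:** For $k\le2\ln n$ use Lemma 5.3. For larger $k$ the risk tends to infinity uniformly, by Theorem 5.2(b) and (c). Lemma 5.3 also excludes bounded $n$ as $\epsilon\to0$. For the upper bound take $k=\lfloor\frac12\ln n\rfloor$ in Theorem 5.2(a) and Lemma 5.3. □

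## 6. Scaled families: Compact support

### 6.1 The admissible scalings

The logarithmic restriction does not come only from unbounded support. Let $\mathcal F$ be the class of $\rho$ for which $f_\pm$ are continuous on the closed unit ball, positive in its interior, and zero outside. We impose no smoothness on $g_0$, since for the hinge loss it jumps wherever $w$ changes sign. In this section the norm is Euclidean.

**Theorem 6.1:** *Let $k=k(n)\to\infty$, with $k^d\ln n=o(n)$.*

*(a) If $k=O(\ln n)$, then for every $\rho\in\mathcal F$ and $\epsilon>0$, with high probability every SVM of degree $k$ has $R(\widehat g)-R_0\le\epsilon$.*

*(b) Otherwise there are $\rho\in\mathcal F$, with $f_\pm\in C^\infty(\mathbb R^d)$, and a sequence $n_j\to\infty$ such that, with probability tending to 1, every SVM of degree $k(n_j)$ on $n_j$ examples has $R(\widehat g)\ge n_j$.*

**Proof of (a):** For a ball $B$, Markov's inequality, used as in Lemma 5.1, gives
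$$\sup_B|g|\le C_Bk^{2d}\int_B|g|\qquad(g\in P_k).\tag{6.1}$$
Apply this to the ball of radius $r<1$, on which $m$ is bounded below, and then apply Lemma 3.1(i) with $b=0$ on its diameters. We get $G_k\le C_rk^{2d}e^{k\operatorname{arccosh}(1/r)}$ on the unit ball. Since $r$ is arbitrary, $G_k\le e^{o(k)}=n^{o(1)}$ there, and the information error tends to 0 by Lemma 4.3. The algorithmic error tends to 0 because polynomials are dense in $L^1$ of the ball. □

### 6.2 Example: A smooth distribution with a linear optimal classifier

**Proof of Theorem 6.1(b):** Let $a_j=1-2^{-j}$ for $j\ge1$. Choose smooth probability densities $\varphi_j$, with $\varphi_j$ positive exactly on $|x|<a_j$, all equal to the same constant on $|x|\le\frac14$. Given integers $n_1\ge2$ and $n_{j+1}\ge2n_j$, put
$$\varphi=\Big(1-\sum_jn_j^{-2}\Big)\varphi_1+\sum_jn_j^{-2}\varphi_{j+1},\qquad f_\pm(x)=\frac{2\pm x^{(1)}}4\,\varphi(x),$$
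where $x^{(1)}$ is the first coordinate. If the $n_j$ grow fast enough, the series converges in every $C^l$ norm and $\rho\in\mathcal F$. The optimal classifier is $\operatorname{sgn}x^{(1)}$. On $|x|\le\frac14$ the densities $f_\pm$ do not depend on the sequence $(n_j)$.

Fix $j$. Let $r=(a_{j+1}-a_j)/3$ and $U=\{|x|\le r\}$, and define $\eta\in(0,1)$ by $(1-\eta)^2=a_j/(a_j+r)$. Take $c$ from Lemma 3.2, put $\kappa=\min(c,1)/5$, and take $\delta$ from Theorem 4.2. These constants depend only on $j$. We choose $n=n_j$ large, from a sequence along which $k(n)/\ln n\to\infty$, and write $\Omega=(1-\eta)k/a_j\le2k$.

With probability at least $1-2/n$ all examples lie in $|x|\le a_j$. Since $k^d\ln n=o(n)$, we can also arrange that with probability at least $1-1/j$ the sample is $(\delta,h)$-regular on $U$, where $\delta/(2\Omega)<h\le\delta/\Omega$. Assume both events occur, and suppose some SVM has $R(\widehat g)\le n$.

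On $|x|\le a_j+2r$ we have $m\ge c_jn^{-2}$. By (2.1) and (6.1), $|\widehat g|\le C_jk^{2d}n^3$ on that ball. Lemma 3.1(i) with $b=0$ gives, for $x\in U$,
$$|\widehat g(x+iv)|\le C_jk^{2d}n^3\exp\frac{k|v|}{a_j+r}\le\exp\left(\delta\Omega+(1-\eta)\Omega|v|\right),$$
provided $n_j$ was chosen large enough. This is where we use $k/\ln n\to\infty$.

Take $F$ from Theorem 4.2, and $p$ from Corollary 3.3 with $a=a_j$ and $b=0$. Then
$$\widehat R(\widehat g-p)-\widehat R(\widehat g)\le-e^{-\kappa\Omega}+e^{\kappa\Omega-ck}<0,$$
since $2\kappa\Omega<ck$. This contradicts the minimality of $\widehat g$. The requirements on $n_j$ do not involve later terms of the sequence, so they can be met inductively. □
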